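# Linear Multiplicative Programs with Positive Exponents: An Approximation Scheme That Spends Less Than One Linear Program per Grid Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers minimizing a product of a fixed number $p\ge2$ of positive affine functions, raised to positive powers, over a polytope with $n$ variables and $m$ constraints. Known approximation schemes solve one linear program at each point of a grid. We give a deterministic scheme that reaches relative error $\varepsilon$ in
$$\tilde O\Big(\Lambda^{p-1}\big[(1+\rho/\varepsilon)^{(p-1)/2}(m+n)^{\theta}+\mathcal P\big]\Big)$$
bit operations. Here $\rho$ is the sum of the exponents, $\Lambda$ is the logarithmic range of the factors, and $\mathcal P$ is polynomial in the input length and $\log(1/\varepsilon)$. One may take $\theta=2.38$ for every $p$, $\theta<2$ for $p\ge16$, and $\theta$ arbitrarily close to $3/2$ for sufficiently large $p$. Thus, for $p\ge16$, small $\varepsilon$ and a dense constraint matrix with $m=\Theta(n)$, a grid point costs less than reading the matrix. Under the Strong Exponential Time Hypothesis, the exponent $(p-1)/2$ cannot be lowered and $\theta$ cannot be less than $1$.

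## 1. Introduction

The problem studied here is
$$
(\mathrm{GLMP})\qquad \min\ f(x)=\prod_{i=1}^p f_i(x)^{\alpha_i}\quad\text{s.t.}\quad x\in X=\{x\in\mathbb R^n: Ax\le b,\ x\ge0\}.
$$
The data are rational, $A$ has $m$ rows, and $X$ is nonempty and bounded. Each $f_i(x)=c_i^Tx+d_i$ is positive on $X$, each $\alpha_i$ is positive, and $p\ge2$ is fixed. For $\varepsilon\in(0,1)$, a point $\hat x\in X$ is a *global $\varepsilon$-approximation solution* if $f(\hat x)\le(1+\varepsilon)\min_Xf$. With $l_i=\min_X f_i$ and $u_i=\max_X f_i$, we write
$$
r=p-1,\quad N=m+n,\quad \rho=\sum_i\alpha_i,\quad \Lambda=1+\max_i\log_2\frac{u_i}{l_i},\quad K=(1+\rho/\varepsilon)^{r/2}.
$$

The problem is NP-hard even for two factors [2]. Fully polynomial schemes were given by Depetrini and Locatelli [3], Locatelli [4] and Shen and Wang [5], and for wider classes of low-rank objectives by Goyal and Ravi [6] and Mittal and Schulz [7]. Zhang, Gao, Liu and Huang [1, Theorem 7] obtain the running time
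$$
O\Big(\Big(\frac{2\tilde\alpha\rho^2}{\varepsilon}\big[(n+1)\ln(n\lambda)-\ln\min_i l_i\big]+1\Big)^p\,T\Big).\tag{1}
$$
Here $\tilde\alpha=\max_i1/\alpha_i$, the number $\lambda$ bounds the data, and $T$ is the cost of one linear program. The square bracket plays the role of $\Lambda$.

Classical ideas shrink the grid behind (1). Homogeneity removes one dimension, and the error of a linear approximation is quadratic in the mesh, as exploited in [8, 9]. This leads to $O(\Lambda^rK)$ linear programs. We take $O(\Lambda^rK\,T)$ as the bound to beat and do not claim this count as a contribution. Related schemes for convex Pareto sets and parametric programs [10, 11] likewise pay for one optimization per weight vector. Even the newest general solvers take matrix multiplication time [12], and a solver that reads a dense matrix with $m=\Theta(n)$ needs $\Omega(N^2)$ time.

This paper improves the factor $T$. Theorem 5 gives the running time $\tilde O(\Lambda^r(KN^\theta+\mathcal P))$ for any $\theta>\theta_p$, where $\mathcal P$ is polynomial in the input length and $\log(1/\varepsilon)$, and
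$$
\theta_p\le2.372\ \ (p\ge2),\qquad \theta_p<2\ \ (p\ge16),\qquad \lim_{p\to\infty}\theta_p=\tfrac32 .
$$
The cost $N^\theta$ counts bit operations and does not depend on the length of the numbers in the input. It is the dominant cost once $\rho/\varepsilon\ge\mathcal P^{2/r}$. Theorem 6 shows that, under the Strong Exponential Time Hypothesis (SETH) [13], neither a smaller power of $1/\varepsilon$ nor $\theta<1$ is possible.

The main tool is a diagonal scaling of an arbitrary polytope with $M$ inequalities. After this scaling, the minimum of *any* linear function can be estimated, to within a fraction $\delta$ of its range, by $\tilde O(\sqrt M/\delta)$ multiplications with one fixed matrix. Neighboring grid points can share that matrix, so their iterations merge into rectangular matrix products.

Several ingredients come from earlier work. The linearization is in the tradition of Konno and Kuno [14]. Nesterov [15] obtained square-root iteration bounds by ellipsoidal rounding for two special classes of linear programs, and Xiong and Freund [16] precondition first-order methods with points on the central path. Our scaling is the geometric mean of a scaling of the latter kind and one given by the maximal slacks. The iteration is Douglas–Rachford splitting [17], whose ergodic rate is known [18]. Batched first-order iterations have been used on graphics processors [19].

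Section 2 normalizes and linearizes the problem. Section 3 presents a basic algorithm and its acceleration. Section 4 proves the upper and lower complexity bounds, and Section 5 concludes.

## 2. Equivalent Problems and Their Linearization

Put $\beta_i=\alpha_i/\rho$, $g=f^{1/\rho}=\prod_i f_i^{\beta_i}$ and $g^*=\min_Xg$. Let $\eta\le2^{-10}$ be a power of $4$. We shall find $\hat x\in X$ with $g(\hat x)\le(1+C\eta)g^*$, where $C$ is an absolute constant. The largest such $\eta$ with $C\eta\rho\le\varepsilon/2$ gives $f(\hat x)\le e^{\varepsilon/2}\min_Xf\le(1+\varepsilon)\min_Xf$, and it satisfies $\eta^{-r/2}=O(K)$.

Let $B=\lceil\log_2(N/\eta)\rceil$, and let $\mathcal L$ be the input length plus $\log(1/\varepsilon)$. Time means bit operations. The notation $\tilde O$ hides powers of $B$ and constants depending on $p$ and the other fixed exponents. An unmarked norm is Euclidean.

### 2.1. Reduction to Normalized Problems

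**Definition 1.** A number is *short* if its binary expansion has $O(B)$ digits. A polytope
$$Y=\{\xi\in\mathbb R^{n'}:\sigma_j(\xi)\ge0,\ j=1,\dots,M\}$$
with $1\le n'\le n$ and $M=O(N)$ is *tame* if the following hold:

- the $\sigma_j$ are affine with short coefficients;
- the inequalities include $-R\le\xi_k\le R$ for all $k$, with $R$ short;
- a short point $\xi^0$ is given with $\sigma_j(\xi^0)\ge2^{-O(B)}$ for all $j$.

A *normalized problem* asks for $\varphi^*=\min_Y\varphi$, where $Y$ is tame and $\varphi=\prod_{i=1}^p\varphi_i^{\tilde\beta_i}$. The $\varphi_i$ are affine with short coefficients and satisfy $1/2\le\varphi_i\le8$ on $Y$. The $\tilde\beta_i$ are short, nonnegative and sum to $1$.

Only a bounded number of constructions are nested below, so the constants implicit in "short" stay bounded.

**Theorem 1.** *Suppose that every normalized problem can be solved to additive error $O(\eta)$ in time $T_0$. Then a point $\hat x\in X$ with $g(\hat x)\le(1+O(\eta))g^*$ can be found in time $O(\Lambda^r(T_0+\mathcal L^{O(1)}))$.*

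*Proof.* For $e\in\mathbb Z^r$ define
$$X_e=\{x\in X:2^{e_i}f_p(x)\le f_i(x)\le2^{e_i+1}f_p(x),\ i\le r\}.$$
Since $l_i/u_p\le f_i/f_p\le u_i/l_p$, at most $(2\Lambda)^r$ of these sets cover $X$. For each nonempty one, put
$$\mu=\min_{X_e}f_p,\qquad Q=\{x\in X_e:f_p(x)\le2\mu\}.$$
On $X_e$ the ratio $g/f_p$ varies by a factor of at most $2$. Hence every minimizer of $g$ over $X_e$ lies in $Q$. With $e_p=0$, the functions $\hat f_i=f_i/(2^{e_i}\mu)$ take values in $[1,4]$ on $Q$, and $g$ is a constant multiple of $\hat g=\prod_i\hat f_i^{\beta_i}$.

We next make $Q$ well rounded, in the spirit of Lenstra [20]. Let $s_1,\dots,s_{M_0}$ be the slacks of its $M_0=O(N)$ inequalities. Maximize each slack over $Q$, and let $\bar x$ be the average of the maximizers. Then $s_j\le M_0s_j(\bar x)$ on $Q$. The slacks that vanish at $\bar x$ therefore define the affine hull of $Q$. If $Q$ is a point, keep it as a candidate.

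Otherwise consider the linear map
$$u\longmapsto\big(\nabla s_j^Tu/s_j(\bar x)\big)_{j:\,s_j(\bar x)>0}$$
on the direction space of the affine hull. It is injective, because the coordinates of $x$ are among the slacks. Gram–Schmidt orthogonalization gives a rational basis $v_1,\dots,v_{n'}$ whose images are orthogonal with norms in $[1/2,1]$. Let $F$ have these images as columns, and put $\Psi(\xi)=\bar x+\sum_k\xi_kv_k$. Then
$$Z:=\Psi^{-1}(Q)=\{\xi:\mathbf 1+F\xi\ge0\}.$$
This set contains the unit ball. On $Z$ we have $\|F\xi\|_\infty\le M_0$, so $\|\xi\|\le R:=2M_0^2$.

Round $F$ to a short matrix $\tilde F$ with $\|(\tilde F-F)\xi\|_\infty\le\eta$ on $[-R,R]^{n'}$, and set
$$Y=\{\xi\in[-R,R]^{n'}:(1-\eta)\mathbf 1+\tilde F\xi\ge0\}.$$
Then $Y$ is tame with $\xi^0=0$, and $(1-2\eta)Z\subseteq Y\subseteq Z$.

Each $\hat f_i\circ\Psi$ lies in $[1,4]$ on the unit ball, so its coefficients are at most $4$ in absolute value. Round it to a short affine function $\varphi_i$ with error at most $\eta$ on the cube. Round $\beta$ to a short probability vector $\tilde\beta$ with $\|\tilde\beta-\beta\|_1\le\eta$. This defines a normalized problem with $|\ln\varphi-\ln(\hat g\circ\Psi)|=O(\eta)$ on $Y$.

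Replacing $\xi\in Z$ by $(1-2\eta)\xi$ changes each $\hat f_i\circ\Psi$ by at most $6\eta$. So $\Psi$ maps an $O(\eta)$-optimal point of the normalized problem to a point of $Q$ that minimizes $g$ over $X_e$ within a factor $1+O(\eta)$. Finally, compare the candidates by evaluating $\ln g$ to accuracy $\eta$. Apart from $T_0$, each $e$ requires $O(N)$ exact linear programs and polynomial-time rational arithmetic. ∎

### 2.2. Linearization Technique

Fix a normalized problem with minimizer $\xi^*$. For $t\in\mathbb R^p_{>0}$ define
$$
\ell_t(\xi)=\sum_i\tilde\beta_it_i\varphi_i(\xi),\qquad G(t)=\prod_it_i^{\tilde\beta_i},\qquad E(\xi,t)=\ell_t(\xi)-\varphi^*G(t).
$$
For $\xi\in Y$, the arithmetic–geometric mean inequality gives
$$
\ell_t(\xi)\ge G(t)\varphi(\xi),\qquad E(\xi,t)\ge0.\tag{2}
$$
Let $\mathcal T=[1/16,16]^r\times\{1\}$ and $\Gamma=2^{18}$. On $\mathcal T$ we have $1/16\le G\le16$.

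**Lemma 1.**

*(i) There is $t^*\in\mathcal T$ such that $E(\xi^*,t)\le\Gamma\|t-t^*\|_\infty^2$ for all $t\in\mathcal T$.*

*(ii) If $\xi\in Y$, $v,t\in\mathcal T$ and $\|t-v\|_\infty\le1/32$, then $E(\xi,t)\le2E(\xi,v)+\Gamma\|t-v\|_\infty^2$.*

*Proof.* On $[1/32,32]^p$, the second derivative of $E(\xi,\cdot)$ in direction $u$ is
$$
\varphi^*G(t)\Big[\sum_i\tilde\beta_i\frac{u_i^2}{t_i^2}-\Big(\sum_i\tilde\beta_i\frac{u_i}{t_i}\Big)^2\Big]\le8\cdot32\cdot32^2\|u\|_\infty^2=\Gamma\|u\|_\infty^2 .
$$

For (i), take $t_i^*=\varphi_p(\xi^*)/\varphi_i(\xi^*)$. Then $t^*\in\mathcal T$ and $E(\xi^*,t^*)=0$. By (2), $t^*$ minimizes $E(\xi^*,\cdot)$ over the open orthant, so the gradient vanishes there. Taylor's formula gives the claim.

For (ii), the point $2v-t$ lies in $[1/32,32]^p$. Hence
$$E(\xi,t)+E(\xi,2v-t)-2E(\xi,v)\le\Gamma\|t-v\|_\infty^2.$$
The middle term is nonnegative by (2). ∎

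## 3. The Algorithm and Its Acceleration

Let $\omega(k)$ be the exponent of multiplying an $N\times N$ matrix by an $N\times\lceil N^k\rceil$ matrix over $\mathbb Q$. Put $\omega=\omega(1)$ and $\alpha^*=\sup\{k:\omega(k)=2\}$, and fix
$$\kappa>\max\{\omega,\ 5/2-\alpha^*/2,\ 13/6\}.$$

For short entries, such a product takes $\tilde O(N^{\omega(k)+\varsigma})$ bit operations for any fixed $\varsigma>0$. Indeed, a fixed bilinear algorithm is applied through $O(\log N)$ levels of recursion, so after clearing denominators all intermediate integers have $O(B)$ bits.

### 3.1. Approximation Algorithm

We use the interior-point method of Ghadiri, Peng and Vempala [21, Theorem 1.2]. Consider $\min\{c^Tx:A_0^Tx=b_0,\ x\ge0\}$ with $O(N)$ variables, where $A_0$ has full column rank. Suppose that the data are short, that the condition number of $A_0$ and the norms of all feasible points are at most $2^{O(B)}$, and that some feasible point has all coordinates at least $2^{-O(B)}$. For $\gamma=2^{-O(B)}$, their method returns in time $\tilde O(N^\kappa)$ a nonnegative point whose objective excess and equation residual are at most $\gamma$.

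**Lemma 2.** *Given a tame $Y$, a short affine function $\ell$ and $\gamma=2^{-O(B)}$, one can find a short $\xi\in Y$ with $\ell(\xi)\le\min_Y\ell+\gamma$ in time $\tilde O(N^\kappa)$.*

*Proof.* Use $\xi+R\mathbf 1$ and the slacks as nonnegative variables. The equation matrix contains an identity block, so its singular values lie in $[1,2^{O(B)}]$. Tameness gives the other hypotheses above. Solve with a sufficiently small tolerance $2^{-O(B)}$. A convex combination giving $\xi^0$ a weight $2^{-O(B)}$ then makes all slacks at least $2^{-O(B)}$, at a loss of at most $\gamma/2$. The result can be rounded to a short point. ∎

Put $h=\sqrt\eta$. For a power of two $H\in[h,1/32]$, let $\mathcal T_H$ be the set of points of $\mathcal T$ whose coordinates are multiples of $H$.

**Algorithm 1 (mesh $H$).**

- *Step 1.* For each $v\in\mathcal T_H$, find $\xi_v\in Y$ with $\ell_v(\xi_v)\le\min_Y\ell_v+H^2$.
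- *Step 2.* Compute short numbers $U_v\in[\varphi(\xi_v),\varphi(\xi_v)+H^2]$. Return $U=\min_vU_v$ and the corresponding point $\xi_v$.

**Theorem 2.** *Algorithm 1 runs in time $\tilde O(H^{-r}N^\kappa)$, and $\varphi^*\le U\le\varphi^*+17\Gamma H^2$.*

*Proof.* The time bound follows from Lemma 2. Let $v^\circ$ be $t^*$ rounded down to $\mathcal T_H$. By Lemma 1(i),
$$
\ell_{v^\circ}(\xi^*)\le\varphi^*G(v^\circ)+\Gamma H^2,\qquad \ell_{v^\circ}(\xi_{v^\circ})\le\varphi^*G(v^\circ)+(\Gamma+1)H^2.\tag{3}
$$
Now (2) gives $U\le\varphi^*+16(\Gamma+1)H^2+H^2\le\varphi^*+17\Gamma H^2$. ∎

### 3.2. Accelerating Technique

The first proposition bounds the primal and dual solutions for all objectives at once. We write $\sigma=(\sigma_1,\dots,\sigma_M)^T$.

**Proposition 1.** *For a tame $Y$, one can compute in time $\tilde O(N^{\kappa+1})$ a positive diagonal matrix $D$ with short entries and a power of two $S=O(\sqrt{M\log M})$ such that:*

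*(i) $\|D\sigma(\xi)\|\le1$ for all $\xi\in Y$;*

*(ii) $\|D^{-1}s\|\le S\Delta$ whenever $s\ge0$ and $s^T\sigma\le\Delta$ on $Y$.*

*Proof.* By Lemma 2, find for each $j$ a point $\xi^j\in Y$ with $\mu_j:=\sigma_j(\xi^j)\ge\frac12\max_Y\sigma_j$. Start a list with these $M$ points, and let $z$ be the sum of $\sigma(\xi)$ over the list. We extend the list by a greedy approximation of the analytic center, similar to the rounding procedures in [15].

Let $\hat z_j$ be $z_j$ rounded up to a power of two. Maximize $\sum_j\sigma_j/\hat z_j$ over $Y$ to additive error $1$. If the point found has value greater than $1$, append it, update $z$ and repeat. Otherwise stop.

Appending $\xi$ multiplies $\prod_jz_j$ by
$$\prod_j\big(1+\sigma_j(\xi)/z_j\big)\ge1+\sum_j\sigma_j(\xi)/z_j>2.$$
Initially $z_j\ge\mu_j$, and a list of length $L$ has $z_j\le2L\mu_j$. Thus $2^{L-M}\le(2L)^M$, and the process stops with $L=O(M\log M)$. All objectives are short, so Lemma 2 gives the time bound. At termination $\sum_j\sigma_j/\hat z_j\le2$ on $Y$, and hence $\sum_j\sigma_j/z_j\le4$ on $Y$.

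Choose powers of two $D_j$ with
$$\tfrac1{32}\le D_j^2\mu_jz_j\le\tfrac18 .$$
For $\xi\in Y$,
$$
\|D\sigma(\xi)\|^2\le\frac18\sum_j\frac{\sigma_j(\xi)}{\mu_j}\cdot\frac{\sigma_j(\xi)}{z_j}\le\frac18\cdot2\cdot4=1 .
$$
For $s$ as in (ii), evaluation at $\xi^j$ gives $s_j\mu_j\le\Delta$. Summation over the list gives $s^Tz\le L\Delta$. Therefore
$$
\|D^{-1}s\|^2\le32\sum_j(s_j\mu_j)(s_jz_j)\le32L\Delta^2 .
$$
Take $S$ to be $\sqrt{32L}$ rounded up to a power of two. ∎

The next proposition is the ergodic estimate for Douglas–Rachford splitting [17, 18] in the form that we need. We write $z=z^+-z^-$ for the decomposition of a vector into positive and negative parts.

**Proposition 2.** *Let $P$ be an orthogonal projector and $P^\perp=I-P$. Let $x^*,s^*\ge0$ be orthogonal vectors of norm at most $1$, and put $a=P^\perp x^*$ and $c=Ps^*$. Define*
$$\Phi(z)=Pz^+-P^\perp z^-+a-c,\qquad z^0=a-c,\qquad z^{i+1}=\Phi(z^i).$$
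*Then $\Phi$ is nonexpansive and $\|z^i\|\le3$. Moreover, $\bar x=\frac1q\sum_{i=0}^{q-1}(z^i)^+$ satisfies $|c^T\bar x-c^Tx^*|\le3/q$.*

*Proof.* We have $\Phi(z)=\frac12\big(z+(2P-I)|z|\big)+a-c$, and $2P-I$ is orthogonal. So $\Phi$ is nonexpansive.

The point $z^*=x^*-s^*$ is fixed by $\Phi$, because $x^*$ and $s^*$ have disjoint supports. Also $\|z^*\|\le\sqrt2$ and $\|z^0-z^*\|=\|Px^*-P^\perp s^*\|\le\sqrt2$. Hence $\|z^i\|\le3$, and $w^i=z^i-z^0$ satisfies $\|w^i\|\le3$.

Put $x^i=(z^i)^+$ and $s^i=(z^i)^-$. Then
$$
w^{i+1}=Px^i-P^\perp s^i,\qquad w^{i+1}-w^i=(a-P^\perp x^i)+(Ps^i-c).\tag{4}
$$
Since $x^i$ and $s^i$ are orthogonal, (4) gives
$$
-(c^Tx^i+a^Ts^i)=\langle w^{i+1},w^{i+1}-w^i\rangle\ge\tfrac12\big(\|w^{i+1}\|^2-\|w^i\|^2\big).
$$
Let $\bar s$ be the average of $s^0,\dots,s^{q-1}$. Summing the last inequality and using $w^0=0$, we get $c^T\bar x+a^T\bar s\le0$. Summing the second identity in (4), whose two terms lie in orthogonal subspaces, we get
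$$\|P^\perp\bar x-a\|\le3/q,\qquad\|P\bar s-c\|\le3/q.$$
Finally, $c^Tx^*+a^Ts^*=(x^*)^Ts^*=0$. Consequently
$$
\begin{aligned}
0&\le\bar x^Ts^*=c^T\bar x+(P^\perp\bar x)^Ts^*\le c^T\bar x-c^Tx^*+3/q,\\
0&\le\bar s^Tx^*=a^T\bar s+(P\bar s)^Tx^*\le-c^T\bar x+c^Tx^*+3/q.
\end{aligned}
$$
These two inequalities prove the claim. ∎

**Theorem 3.** *Fix $k,\varsigma>0$. Let $Y$ be tame, and let $\Delta$ and $\delta\le1$ be short powers of two. Suppose that $O(N^k)$ short affine functions are given, each varying by at most $\Delta$ on $Y$. Then all their minima over $Y$ can be estimated to within $\delta\Delta$ in total time*
$$\tilde O\big(N^{\kappa+1}+\delta^{-1}N^{1/2+\omega(k)+\varsigma}\big).$$

*Proof.* Take $D$ and $S$ from Proposition 1, and write $D\sigma(\xi)=F\xi+e$. The box constraints give $F^TF\succeq2^{-O(B)}I$. For each objective $\ell$ set
$$
P=F(F^TF)^{-1}F^T,\qquad a=P^\perp e,\qquad c=\frac{F(F^TF)^{-1}\nabla\ell}{S\Delta}.
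$$
Only $c$ depends on $\ell$, and
$$
\ell(\xi)=\ell(0)+S\Delta\,c^T(D\sigma(\xi)-e).\tag{5}
$$

Let $\xi_\ell$ minimize $\ell$ over $Y$. By linear programming duality, there is $s\ge0$ with $\ell-\ell(\xi_\ell)=s^T\sigma$ identically. In particular $s^T\sigma\le\Delta$ on $Y$. Put
$$x^*=D\sigma(\xi_\ell),\qquad s^*=D^{-1}s/(S\Delta).$$
These vectors are nonnegative and orthogonal. By Proposition 1, their norms are at most $1$. Clearly $P^\perp x^*=a$, and $F^Ts^*=\nabla\ell/(S\Delta)$ gives $Ps^*=c$.

Thus Proposition 2 applies, and its iteration uses only $P$, $a$ and $c$. By (5), after $q=\lceil6S/\delta\rceil$ steps the number
$$\ell(0)+S\Delta\,c^T(\bar x-e)$$
is within $\delta\Delta/2$ of $\min_Y\ell$.

It remains to account for precision and time. The determinant and adjugate of $F^TF$ have entries of $\tilde O(N)$ bits. Chinese remaindering computes them exactly in time $\tilde O(N^{\kappa+1})$. Rounding the inverse then gives $P$, $a$ and, with one rectangular product, all the vectors $c$ to any prescribed accuracy $2^{-O(B)}$.

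For any $\gamma=2^{-O(B)}$, we can therefore evaluate $\Phi$ on short vectors of norm at most $4$ with error at most $\gamma$, rounding the result to a fixed number $O(B)$ of digits. Since $\Phi$ is nonexpansive, the $i$th computed iterate is within $(i+1)\gamma$ of $z^i$. A suitable $\gamma=2^{-O(B)}$ keeps the computed iterates in the ball of radius $4$ and changes the final estimate by at most $\delta\Delta/2$.

Store the iterates of all objectives as the columns of one matrix. Because $\Phi(z)=P|z|-z^-+a-c$, one step for all objectives is a single rectangular product followed by entrywise operations. There are $\tilde O(\sqrt N/\delta)$ steps. ∎

To apply Theorem 3, we restrict $Y$ to a cap on which all nearby objectives $\ell_t$ have a small range.

**Algorithm 2 (parameter $k\ge1$).**

- *Step 0.* Let $W$ be $N^{k/r}$ rounded up to a power of two. Set $H=\min\{Wh,1/32\}$, $\Delta=2^{10}\Gamma H^2$ and $\delta=\eta/\Delta$. Run Algorithm 1 with mesh $H$, obtaining $U$ and the points $\xi_v$.
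- *Step 1.* For each $v\in\mathcal T_H$, compute a short $\tau_v$ with $2\Gamma H^2\le\tau_v-UG(v)\le3\Gamma H^2$. Discard $v$ if $\ell_v(\xi_v)>\tau_v$. Otherwise set
$$Y_v=\{\xi\in Y:\ell_v(\xi)\le\tau_v+H^2\}.$$
- *Step 2.* For each remaining $v$, apply Theorem 3 to $Y_v$ and the functions $\ell_t$ with $t\in\mathcal T_h$ and $\|t-v\|_\infty\le H$. Call the estimates $\psi_{v,t}$.
- *Step 3.* Evaluate each $\psi_{v,t}/G(t)$ to within $\eta$, and select a pair $(v,t)$ with the least computed value. Return a point $\hat\xi\in Y$ with $\ell_t(\hat\xi)\le\min_Y\ell_t+\eta$.

**Theorem 4.** *The hypotheses of Theorem 3 hold in Step 2, and $\varphi(\hat\xi)\le\varphi^*+17\Gamma\eta$.*

*Proof.* Let $v$ be retained. Since $0<\ell_v\le128$ on $Y$, the point
$$(1-2^{-8}H^2)\xi_v+2^{-8}H^2\xi^0$$
has slack at least $H^2/2$ in the new inequality. Its other slacks are at least $2^{-O(B)}$. So $Y_v$ is tame.

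For $\xi\in Y_v$, Theorem 2 gives
$$E(\xi,v)\le(U-\varphi^*)G(v)+(3\Gamma+1)H^2\le276\,\Gamma H^2 .$$
By (2) and Lemma 1(ii), $0\le E(\xi,t)\le553\,\Gamma H^2\le\Delta$ whenever $\|t-v\|_\infty\le H$. Hence each such $\ell_t$ varies by at most $\Delta$ on $Y_v$. There are at most $(2W+1)^r=O(N^k)$ of these functions. Theorem 3 therefore applies and gives $|\psi_{v,t}-\min_{Y_v}\ell_t|\le\eta$.

Let $v^\circ$ and $t^\circ$ be $t^*$ rounded down to $\mathcal T_H$ and $\mathcal T_h$, respectively. By (3) and $U\ge\varphi^*$, the point $v^\circ$ is retained and $\xi^*\in Y_{v^\circ}$. Also $\|t^\circ-v^\circ\|_\infty\le H$, so Lemma 1(i) gives
$$\psi_{v^\circ,t^\circ}\le\varphi^*G(t^\circ)+(\Gamma+1)\eta.$$
The selected pair thus satisfies $\psi_{v,t}/G(t)\le\varphi^*+(16\Gamma+18)\eta$. By (2) and $Y_v\subseteq Y$,
$$
\varphi(\hat\xi)\le\frac{\ell_t(\hat\xi)}{G(t)}\le\frac{\psi_{v,t}+2\eta}{G(t)}\le\varphi^*+(16\Gamma+50)\eta\le\varphi^*+17\Gamma\eta .\qquad∎
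$$

## 4. Analysis of Computational Complexity

### 4.1. Upper Bound

Define
$$
\theta(p,k)=\max\Big\{\kappa+1-k,\ \ \omega(k)-k+\frac12+\frac{2k}{p-1}\Big\},\qquad
\theta_p=\min\Big\{\kappa,\ \inf_{k\ge1}\theta(p,k)\Big\}.
$$

**Theorem 5 (main theorem).** *Fix $p\ge2$ and $\theta>\theta_p$. A global $\varepsilon$-approximation solution of GLMP can be computed deterministically in*
$$
\tilde O\Big(\Lambda^{p-1}\big[(1+\rho/\varepsilon)^{(p-1)/2}(m+n)^\theta+\mathcal P\big]\Big)
$$
*bit operations. Here $\mathcal P$ is a polynomial in $\mathcal L$ whose degree may depend on $p$ and $\theta$.*

*Proof.* By Theorem 1 and $h^{-r}=O(K)$, it suffices to solve a normalized problem to error $O(\eta)$ in time $\tilde O(h^{-r}N^\theta+N^{O(1)})$. If $\theta\ge\kappa$, use Algorithm 1 with $H=h$ and apply Theorem 2.

Otherwise fix $k\ge1$ with $\theta(p,k)<\theta$, and use Algorithm 2. Its accuracy is given by Theorem 4. We have $1/\delta=O(W^2)=O(N^{2k/r})$. By Theorem 3 with a sufficiently small $\varsigma$, all the work associated with one $v\in\mathcal T_H$ takes time
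$$
\tilde O\big(N^{\kappa+1}+N^{2k/r+1/2+\omega(k)+\varsigma}\big)=\tilde O(N^{k+\theta}).
$$
Since $|\mathcal T_H|=O(1+h^{-r}N^{-k})$, the total is $\tilde O(h^{-r}N^\theta+N^{k+\theta})$. ∎

**Corollary 1.**

*(i) For $p\ge5$, $\theta_p\le\kappa-\frac12+\frac3{p+1}$. In particular $\theta_p<\kappa$ for $p\ge6$.*

*(ii) One may take $\kappa=2.372$. Then $\theta_p\le2.372$ for all $p\ge2$, and $\theta_p<1.995$ for $p\ge16$.*

*(iii) $\theta_p\to3/2$ as $p\to\infty$.*

*Proof.* (i) Splitting into square blocks gives $\omega(k)\le\kappa+k-1$ for $k\ge1$. Take $k=\frac32-\frac3{p+1}$, which is at least $1$ when $p\ge5$.

(ii) By [22], $\omega\le2.371552$, $\alpha^*\ge0.321334$ and $\omega(3/2)\le2.794941$. Take $k=3/2$.

(iii) Lotti and Romani [23] proved that $\omega(k)-k\to1$ as $k\to\infty$. Choose $k$ large and then $p$ large. The matching lower bound on $\theta_p$ follows from $\omega(k)\ge k+1$. ∎

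**Remark 1.** Faster matrix multiplication lowers these numbers. The preprint [24] gives $\omega<2.258$ and $\alpha^*>0.465$ in characteristic zero. These bounds allow $\kappa=2.268$, and Corollary 1(i) then gives $\theta_p<2$ for $p\ge12$. No other statement in this paper depends on [24].

### 4.2. A Conditional Lower Bound

The following reduction combines polyhedral reflections in the style of Ben-Tal and Nemirovski [25], the disjunctive formulation of Balas [26], and the splitting of variables used by Williams [27]. Its notation is local to this subsection.

**Theorem 6.** *Fix $p\ge2$, $\gamma\in(0,1/2)$ and $c\ge1$. Suppose that global $\varepsilon$-approximation solutions can be computed in time*
$$
\tilde O\big(\varepsilon^{-r/2}N^{1-\gamma}+\varepsilon^{-r/2+\gamma}\mathcal L^c\big)
$$
*for instances with exponents $(1,1,2,\dots,2^{r-1})$ and all factors in $[1/2,2^r]$ on $X$. Then, for some $\zeta>0$, satisfiability of CNF formulas with $\nu$ variables can be decided in time $2^{(1-\zeta)\nu}$ times a polynomial in the formula size. In particular, SETH fails.*

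*Proof.* Split the Boolean variables into $rq$ *main* variables, indexed by $(i,j)$ with $1\le i\le r$ and $1\le j\le q$, and $d=\nu-rq$ other variables. Put
$$h=2^{-q-1},\qquad \vartheta_j=\big(1-(2^j-1)h\big)^{-1}\quad(0\le j\le q).$$
Then $\vartheta_0=1$, $1\le\vartheta_j\le2$ and $\vartheta_{j-1}^{-2}\ge\vartheta_j^{-1}+h$.

*The objective.* Introduce nonnegative variables subject to $y_{10}=1$, $w_{i0}=y_{i0}$, $y_{i+1,0}=y_{iq}$ and
$$
a^+_{ij}+a^-_{ij}=w_{i,j-1}-\frac{y_{i,j-1}}{\vartheta_j},\qquad
y_{ij}=y_{i,j-1}+\vartheta_ja^+_{ij},\qquad
w_{ij}=w_{i,j-1}-a^+_{ij}.\tag{6}
$$
These equations imply $y_{ij}=\vartheta_j(w_{i,j-1}-a^-_{ij})$ and $w_{ij}=y_{i,j-1}/\vartheta_j+a^-_{ij}$. By induction,
$$
y_{i0}\le y_{ij}\le\vartheta_jy_{i0},\qquad y_{i0}/\vartheta_j\le w_{ij}\le y_{i0},\qquad 1\le y_{i0}\le2^{i-1}.
$$
Consequently, whatever the earlier choices, the right side of the first equation in (6) is at least
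$$y_{i0}\vartheta_{j-1}\big(\vartheta_{j-1}^{-2}-\vartheta_j^{-1}\big)\ge h.$$

Direct expansion gives $y_{ij}w_{ij}=y_{i,j-1}w_{i,j-1}+\vartheta_ja^+_{ij}a^-_{ij}$. Hence
$$
f:=y_{r+1,0}\prod_{i=1}^rw_{iq}^{2^{r-i}}
=\prod_{i=1}^r\Big(\frac{y_{i+1,0}w_{iq}}{y_{i0}^2}\Big)^{2^{r-i}}
=\prod_{i=1}^r\Big(1+y_{i0}^{-2}\sum_j\vartheta_ja^+_{ij}a^-_{ij}\Big)^{2^{r-i}}.\tag{7}
$$
The function $f$ has the required exponents, and its $p$ factors lie in $[1/2,2^r]$.

*The clauses.* For a literal $u$ of the main variable $(i,j)$, let $a_u$ be $a^+_{ij}$ if $u$ is positive and $a^-_{ij}$ otherwise. For each assignment $\chi$ of the other $d$ variables, introduce $\pi_\chi\ge0$ and variables $z_{\chi u}\ge0$. Impose
$$
\sum_\chi\pi_\chi=h,\qquad\sum_\chi z_{\chi u}\le a_u,\qquad\sum_{\text{main }u\in C}z_{\chi u}\ge\pi_\chi,
$$
the last for every $\chi$ and every clause $C$ not already satisfied by $\chi$. The resulting polyhedron is bounded.

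Suppose the formula is satisfiable. Solve (6) successively with $a_u=0$ for every false main literal $u$. Each true main literal then has $a_u\ge h$. For the satisfying $\chi$, set $\pi_\chi=h$ and $z_{\chi u}=h$ for all true main literals, and set the remaining $\pi$ and $z$ to zero. This point is feasible, and (7) gives $f=1$.

Suppose the formula is unsatisfiable, and take any feasible point. Declare $(i,j)$ true exactly when $a^+_{ij}\ge a^-_{ij}$. For every $\chi$ some clause is falsified, so $\sum_{u\text{ false}}z_{\chi u}\ge\pi_\chi$. Summing over $\chi$ yields
$$\sum_{i,j}\min\{a^+_{ij},a^-_{ij}\}\ge h.$$
Some product $a^+_{ij}a^-_{ij}$ is therefore at least $(h/(rq))^2$. By (7),
$$f\ge1+2\varepsilon,\qquad\text{where }\varepsilon=\tfrac12\,4^{-r}\big(h/(rq)\big)^2 .$$

*The running time.* First test feasibility by linear programming. An empty polytope means that the formula is unsatisfiable. Otherwise a global $\varepsilon$-approximation solution decides satisfiability. Up to factors polynomial in the formula size, we have $\varepsilon^{-1/2}\le2^q$, $N\le2^d$ and $\mathcal L\le4^d$. Up to such factors, the total time is
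$$
2^{\nu-\gamma d}+2^{\nu-2\gamma q+2cd}+2^{O(d)}.
$$
Take $d=\zeta_0\nu+O(1)$ with $r$ dividing $\nu-d$, where $\zeta_0>0$ is sufficiently small in terms of $r$, $\gamma$ and $c$. All three terms are then $O(2^{(1-\zeta)\nu})$ for some $\zeta>0$. ∎

## 5. Concluding Remarks

Compared with (1), Theorem 5 has the accuracy exponent $(p-1)/2$, which is optimal under SETH, and it replaces the cost of a linear program in the leading term by $N^\theta$ bit operations. For $p\le5$, this replacement removes only the dependence on the length of the data. For $p\ge6$, the exponent is also below that of the interior-point method used as a subroutine. For $p\ge16$ it is below $2$, which on dense instances with $m=\Theta(n)$ cannot be matched by any scheme that reads the constraint matrix at every grid point.

The result is asymptotic and relies on fast matrix multiplication, and no numerical experiments are reported. When $\varepsilon$ is large, or when $A$ is very rectangular or specially structured, solving the linear programs one by one may be faster. Under SETH, the best possible exponent of $N$ for large $p$ lies between $1$ and $3/2+o(1)$. Its exact value remains open.
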